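\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{An Exact Pivot for Similar, Unbiased and Efficient Subvector Tests with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Robust subvector tests in the linear instrumental variables model are conservative when the nuisance coefficients are weakly identified. Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) reduce the conservativeness by letting the critical value depend on an eigenvalue. We show that no positive, continuous critical value function, even one that uses all eigenvalues, can remove it. We then remove it by other means. In the Gaussian model, with any number of nuisance coefficients and any known covariance matrix, we construct a randomised statistic that is exactly standard normal under the null and independent of a measure of instrument strength. When the nuisance coefficients are strongly identified, this pair is asymptotically equivalent to the one used by conditional full-vector tests. At every level, we obtain subvector tests that are exactly similar, strictly unbiased, and efficient under strong identification. For one tested coefficient and homoskedastic normal errors, a version with unknown covariance matrix is exact in finite samples. Under general heteroskedasticity, a feasible version is uniformly asymptotically similar.
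\end{abstract}

{\small\noindent\textbf{JEL Classification:} C12, C26.

\noindent\textbf{Keywords:} Instrumental Variables, Weak Identification, Subvector Inference, Similar Test, Unbiased Test, Heteroskedasticity.}

\section{Introduction}

When all structural coefficients of a linear instrumental variables (IV) model are tested jointly, the weak instruments problem has an exact solution. There is a statistic $S$ that is standard normal under the null and independent of a statistic $T$ that measures instrument strength. The tests of Anderson and Rubin (1949) ($AR$), Kleibergen (2002) and Moreira (2003) are built on this pair. They are \emph{similar}: their null rejection probability (NRP) equals the nominal level $\alpha$ at every instrument strength. The last two are also efficient when the instruments are strong.

Applied work usually tests only some of the coefficients. If the others are strongly identified, they can be estimated and partialled out (Kleibergen, 2004). Otherwise the available tests are conservative. Guggenberger, Kleibergen, Mavroeidis and Chen (2012) bound the subvector $AR$ statistic, which is the smallest eigenvalue of a noncentral Wishart matrix, by a chi-square variable. Guggenberger, Kleibergen and Mavroeidis (2019) (GKM) raise the NRP towards $\alpha$ by conditioning on the largest eigenvalue. Hoekstra and Windmeijer (2026) (HW) raise it further by conditioning on the second-smallest, and suggest conditioning on several eigenvalues as the next step. The natural goal of this sequence is a test that is not conservative at all and that gives up nothing under strong identification. This paper asks whether such a test exists.

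We first show that conditional critical values cannot deliver it. Whatever eigenvalues are used, the test is not similar, and if it controls size then it is biased (Theorem \ref{thm:no}).

Our main result is that the test nevertheless exists. Theorem \ref{thm:pivot} constructs a pair $(S,T)$ for the subvector problem with the same exact null properties as in the full-vector problem. The number of nuisance coefficients, their identification strength and the covariance structure are unrestricted. When the nuisance coefficients are strongly identified, $(S,T)$ is asymptotically equivalent to the pair in the model from which they have been partialled out. The $AR$ and conditional likelihood ratio tests therefore have exactly similar subvector counterparts, and these turn out to be strictly unbiased (Theorem \ref{thm:tests}). Theorems \ref{thm:unknown} and \ref{thm:feasible} dispense with knowledge of the covariance matrix.

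The construction replaces the size of the smallest eigenvalue by the sign of a determinant. In a just-identified homoskedastic model, this sign is a fair coin under the null, whatever the nuisance parameters. Splitting the data yields many independent coins. Splitting at suitable stopping times makes the coins carry all the information in the limit. Other covariance structures are handled by adding noise in directions that become irrelevant under strong identification. The resulting tests are randomised and approach efficiency slowly. They show which properties can be combined, and we do not claim that they are more powerful than the HW test at moderate instrument strength.

We know of no published subvector test for this model that is both similar and efficient. Projection (Dufour and Taamouti, 2005) is conservative. The refinements of Chaudhuri and Zivot (2011), D.~Andrews (2017) and I.~Andrews (2018) recover efficiency, fully or approximately, but not similarity. Kleibergen (2021) and Guggenberger, Kleibergen and Mavroeidis (2024) rely on bounds for the null distribution. Ren (2026) discusses the general lack of similarity, and attains it in a linear treatment effect model where the nuisance parameters can be eliminated. Tuvaandorj (2026) constructs similar tests at regular points of a null model, which excludes weakly identified nuisance coefficients.

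In the statistics literature, Wijsman (1958) and Linnik (1968) obtain similar tests of polynomial hypotheses in exponential families by applying differential operators, and McCormack (2025) studies unbiasedness in multinomial models. Miles and Chambaz (2021) give similar tests for a product of two normal means. Closest to our use of splitting are Roy, Zhou, Zhao and Zhang (2024), who studentise subsample statistics to obtain the same limit at every fixed null of the mediation problem, and Leung and Sturma (2024), who use incomplete $U$-statistics near singularities. Their results are asymptotic. We also borrow standard devices: split-sample instruments (Dufour and Jasiak, 2001), splitting a normal vector by adding noise (Rasines and Young, 2023), tests based on symmetric group statistics (Canay, Romano and Shaikh, 2017), and the embedding of a random walk in Brownian motion (Knight, 1962).

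Section \ref{sec:finite} contains the finite sample analysis, Section \ref{sec:feasible} treats unknown covariance matrices, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Finite Sample Analysis}\label{sec:finite}

The model is
\[
y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W,
\]
where $X$ has $m_X\ge1$ columns, $W$ has $m:=m_W\geq1$ columns, and the fixed $n\times k$ matrix $Z$ has rank $k\ge m_X+m$. We test $H_0:\beta=\beta_0$ against $\beta\ne\beta_0$ at level $\alpha\in(0,1)$. Let $p=m+1$, $q=k-m$, $y_0=y-X\beta_0$ and
\[
\Xi^+=(\Xi,\xi_X)=(Z'Z)^{-1/2}Z'(y_0,W,X),
\]
where $\Xi$ is $k\times p$. We absorb the factor $(Z'Z)^{1/2}$ into $\Pi_W$ and $\Pi_X$. With normal errors,
\begin{equation}\label{eq:model}
\vc\Xi^+\sim\N\big(\vc(M,\Pi_X),\Sigma\big),\qquad M=\Pi_W(\gamma,I_m)+\Pi_X(\beta-\beta_0)e_1',
\end{equation}
with $e_1$ the first unit vector. In this section $\Sigma$ is known and positive definite, and otherwise arbitrary. The homoskedastic model of GKM and HW has $\Sigma=\Omega^+\otimes I_k$. In that case $\Omega$ denotes the leading $p\times p$ block of $\Omega^+$, and $\hat\kappa_1\ge\dots\ge\hat\kappa_p$ are the eigenvalues of $\Xi'\Xi\Omega^{-1}$. The subvector $AR$ statistic is $\hat\kappa_p$.

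We write $\sigma_j(\cdot)$ for the $j$th largest singular value, $\|\cdot\|$ for the operator norm, and $\Psi(b)=\Var(\Xi b)$. Limits are taken along sequences of parameter values, with $k$, $m$, $m_X$ fixed and the eigenvalues of $\Sigma$ in a compact subset of $(0,\infty)$.

The closure of the set of null means is $\{\rk M\le m\}$, and $\sigma_p(M)$ is the distance from this set. A level $\alpha$ test thus has power at most $\alpha$ if $\rk M\le m$, and its power can tend to one only if $\sigma_p(M)\to\infty$. We call it \emph{strictly unbiased} if its power exceeds $\alpha$ whenever $\rk M=p$, and \emph{uniformly consistent} if its power tends to one whenever $\sigma_p(M)\to\infty$. Strong identification with local alternatives means that $\gamma$ and $\Sigma$ converge and
\begin{equation}\label{eq:strong}
n^{-1/2}(\Pi_W,\Pi_X)\to(\pi_W,\pi_X)\ \text{of full column rank},\qquad \sqrt n(\beta-\beta_0)\to\delta.
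\end{equation}
The optimally weighted GMM Wald statistic then converges to $\chi^2_{m_X}(\delta'\mathcal I\delta)$. Here $\mathcal I=\pi_X'A_0(A_0'\Psi_0A_0)^{-1}A_0'\pi_X$, the columns of $A_0$ are a basis of the orthogonal complement of $\pi_W$, and $\Psi_0=\lim\Psi((1,-\gamma')')$. A test is \emph{efficient} if it has the limiting power of this Wald test along all such sequences.

\subsection{Conditional Critical Values}

\begin{thm}\label{thm:no}
In the homoskedastic model, let $c(\kappa_1,\dots,\kappa_{p-1})$ be positive and lower semicontinuous on $\{\kappa_1\ge\dots\ge\kappa_{p-1}>0\}$. Let $\phi$ be a test that rejects only if $\hat\kappa_p>c(\hat\kappa_1,\dots,\hat\kappa_{p-1})$. Then $\phi$ is not similar at level $\alpha$. If $\phi$ has level $\alpha$, then for each $\gamma$ its NRP is below $\alpha$ for almost all $(\Pi_W,\Pi_X)$, and $\phi$ is biased.
\end{thm}

\begin{proof}
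Fix $\gamma$. Choose a $p\times p$ matrix $(f,F_1)$ with $(f,F_1)'\Omega(f,F_1)=I_p$ and $f$ proportional to $(1,-\gamma')'$. Put $\xi=\Xi f$ and $\Xi_1=\Xi F_1$, and let $\xi^\perp$ be the residual from the population regression of $\xi_X$ on $\xi$. Under $H_0$, $\xi\sim\N(0,I_k)$ is independent of $(\Xi_1,\xi^\perp)$. The mean of $(\Xi_1,\xi^\perp)$ is unrestricted as $(\Pi_W,\Pi_X)$ varies, so this statistic is complete and sufficient. An NRP identically equal to $\alpha$ therefore implies
\begin{equation}\label{eq:neyman}
\E[\phi\mid\Xi_1]=\alpha\quad\text{almost surely.}
\end{equation}
The $\hat\kappa_j$ are the squared singular values of $(\xi,\Xi_1)$. Take a $k\times m$ matrix $w_0$ of rank $m-1$. For almost every $\xi$, the matrix $(\xi,w_0)$ has $\hat\kappa_p=0<\hat\kappa_{p-1}$, and so $\hat\kappa_p<c$ in a neighbourhood of it. By dominated convergence, $\PP(\hat\kappa_p>c\mid\Xi_1=w)\to0$ as $w\to w_0$. This contradicts \eqref{eq:neyman}.

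The NRP is analytic in $(\Pi_W,\Pi_X)$, so it differs from $\alpha$ almost everywhere. Bias follows because power is continuous in $\beta$.
\end{proof}

The theorem covers the chi-square, GKM and HW tests, and their possible extensions to several eigenvalues. It also covers tests whose statistic is at most $\hat\kappa_p$ and whose critical value is bounded away from zero, such as that of Kleibergen (2021).

Equation \eqref{eq:neyman} holds for every similar test. Since $\hat\kappa_p\le\sigma_m(\Xi_1)^2$, such a test must reject with conditional probability $\alpha$ on certain events on which the $AR$ statistic is arbitrarily small. This is the kind of behaviour criticised by Perlman and Wu (1999), and here it is an unavoidable cost of similarity.

\subsection{Signs of Determinants}\label{sec:signs}

To see the idea, let $k=p$ and write $W_i=W_i^\perp+\rho\varepsilon_i$, where $W_i^\perp$ is independent of $\varepsilon_i$, as is possible with homoskedastic normal errors. Under $H_0$, column operations give, for any group of observations,
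\[
\det\sum_i Z_i(y_{0i},W_i')=\det\sum_i Z_i(\varepsilon_i,W_i^{\perp\prime}).
\]
The right side is odd in $\varepsilon$. The signs from disjoint groups are therefore independent fair coins, whatever $\gamma$, $\Pi_W$ and $\rho$ are. A sign test on fixed groups is exact but inefficient, because it ignores magnitudes. We instead end each group when its normalised determinant reaches a threshold, so that the magnitudes are nearly equal.

Let $\Delta_1,\dots,\Delta_L$ be $p\times p$ matrices, let $d>0$, and put $h=L^{-1/5}$. A \emph{run} is a set of consecutive indices. For a run with $tL$ elements over which the $\Delta_l$ sum to $D$, define
\[
r=\frac{\det D}{t^m d}.
\]
Start a run at index 1 and lengthen it until $|r|\ge h$ for the first time. Record the sign of $r$, start a new run at the next index, and continue. Let $N$ be the number of completed runs and $B$ the sum of their signs. Let $B_N^0$ denote a sum of $N$ fair signs, and let $u$ be an independent uniform variable. The \emph{sign statistic} is
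\[
\mathsf S=\Phi^{-1}\big(\PP(B^0_N<x)+u\,\PP(B^0_N=x)\big)\quad\text{evaluated at }x=B,
\]
where the probabilities treat $N$ as fixed.

Suppose $\vc Y\sim\N(\vc\Theta,C)$ for a $p\times p$ matrix $Y$. Let $\zeta_1,\dots,\zeta_L$ be independent copies of $Y-\Theta$, independent of $Y$, with average $\bar\zeta$. Then the matrices
\begin{equation}\label{eq:split}
\Delta_l=Y/L+(\zeta_l-\bar\zeta)/\sqrt L
\end{equation}
are i.i.d.\ normal with mean $\Theta/L$ and covariance $C/L$, and they sum to $Y$. We partition $p\times p$ matrices after the first row and column, so that $\Theta_{11}$ is a scalar and $\Theta_{22}$ is $m\times m$.

\begin{prop}\label{prop:sign}
Let $\mathsf S$ be computed from \eqref{eq:split} with $L\ge2$. In (a) and (b), let $C$ be a Kronecker product of two positive definite $p\times p$ matrices.
\begin{enumerate}
\item[(a)] If $\det\Theta=0$, then $\mathsf S\sim\N(0,1)$.
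\item[(b)] If $\det\Theta\ne0$, then $\PP(|\mathsf S|>z)>2(1-\Phi(z))$ for every $z>0$.
\item[(c)] Let $L\to\infty$ with $\|C\|$ bounded, $v=\Var(Y_{11})$ bounded away from zero, and
\[
\|\Theta_{12}\|+\|\Theta_{21}\|=O(1),\qquad\|\Theta_{22}^{-1}\|=O(L^{-2}),\qquad\det\Theta_{22}/d=1+O(L^{-1}).
\]
If $\Theta_{11}=O(1)$, then $\mathsf S=Y_{11}/\sqrt v+o_p(1)$. If $|\Theta_{11}|\to\infty$, then $|\mathsf S|\overset{p}{\to}\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:sign}.
\end{proof}

\subsection{The Pivot}\label{sec:pivot}

We reduce model \eqref{eq:model} to $q$ independent square problems. All auxiliary random variables are drawn independently.

\medskip\noindent\emph{Step 1: a pilot.} Let $\mathbb B$ be a Brownian bridge on $[0,1]$ with covariance $\Sigma$. Then $\Xi^+(t)=t\,\Xi^++\mathbb B(t)$ is a Brownian motion with drift $(M,\Pi_X)$ that ends at the data. Let $\Xi(t)$ be its first $p$ columns, and define
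\[
\tau=\min\big\{1/2,\ \inf\{t>0:t\,\sigma_m(\Xi(t))\ge1\}\big\},
\]
\[
(\hat M,\hat\Pi_X)=\frac{\Xi^+(\tau)}{\tau},\qquad(\tilde\Xi,\tilde\xi_X)=\frac{\Xi^+-\Xi^+(\tau)}{1-\tau}.
\]
Note that $\tau>0$, because $\Xi(0)=0$. The \emph{pilot} is the path up to time $\tau$. Given the pilot, $(\tilde\Xi,\tilde\xi_X)$ is normal with mean $(M,\Pi_X)$ and covariance $\Sigma/(1-\tau)$, by the strong Markov property.

Let $\hat\Lambda$ be the diagonal matrix of the $m$ largest singular values of $\hat M$, with left and right singular vectors $\hat U$ and $\hat V$. Complete these to orthogonal matrices $(\hat A,\hat U)$ and $(\hat b,\hat V)$. Let $\hat g_1,\dots,\hat g_q$ be the columns of $\hat G=\hat A(\hat A'\Psi(\hat b)\hat A)^{-1/2}$.

\medskip\noindent\emph{Step 2: square matrices.} Form
\[
Y_j^0=(\hat g_j,\sqrt\tau\,\hat U)'\,\tilde\Xi\,(\hat b,\sqrt\tau\,\hat V),\qquad j=1,\dots,q.
\]
Stack their entries in a vector $\mathcal Y^0$. Let $\mathcal C$ be its covariance matrix given the pilot, and let $\lambda^2=\|\mathcal C\|$. Draw $\zeta\sim\N(0,\lambda^2I-\mathcal C)$ and set $\mathcal Y=(\mathcal Y^0+\zeta)/\lambda$. Given the pilot, $\mathcal Y$ has identity covariance. Denote the matrices stacked in it by $Y_1,\dots,Y_q$.

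\medskip\noindent\emph{Step 3: the conditioning statistic.} Let $\hat\Theta_{22}=\tau\hat\Lambda/\lambda$, and let $\hat\mu$ stack $q$ copies of $\vc\diag(0,\hat\Theta_{22})$. Define the $q\times m_X$ matrix $T$ by
\[
\vc T=\vc(\hat G'\tilde\xi_X)-\Cov\big(\vc(\hat G'\tilde\xi_X),\mathcal Y\big)(\mathcal Y-\hat\mu),
\]
where the covariance is conditional on the pilot and hence known. Almost surely $T$ has rank $m_X$. Let $\mathcal G$ be the $\sigma$-field generated by the pilot and $T$. Let $H$ be a $\mathcal G$-measurable orthogonal $q\times q$ matrix whose first $m_X$ rows span the column space of $T$.

\medskip\noindent\emph{Step 4: signs.} Obtain $\tilde Y_j$ from $Y_j$ by replacing its first row with $\sum_iH_{ji}\times(\text{first row of }Y_i)$. Let $\tilde S_j$ be the sign statistic of $\tilde Y_j$, computed with $C=I$, $L=\lceil\tau^{-1/2}\rceil$ and $d=\det\hat\Theta_{22}$. Set $S=H'(\tilde S_1,\dots,\tilde S_q)'$.

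\medskip
We compare $(S,T)$ with an infeasible benchmark. Let $b$ be the unit vector in the direction of $(1,-\gamma')'$. Let $A$ be an orthonormal basis of the orthogonal complement of $\Pi_W$, and put $G=A(A'\Psi(b)A)^{-1/2}$. The pair $(A'\Xi(1,-\gamma')',A'\xi_X)$ has mean $(A'\Pi_X(\beta-\beta_0),A'\Pi_X)$. It is a full-vector IV model with $q$ instruments, from which $\gamma$ has been partialled out. The statistics of Moreira (2003) and Kleibergen (2005) for this model are, up to the normalisation of the second,
\[
S^*=G'\Xi b,\qquad\vc T^*=\vc(G'\xi_X)-\Cov\big(\vc(G'\xi_X),S^*\big)S^*.
\]

\begin{thm}\label{thm:pivot}
In model \eqref{eq:model} the following hold.
\begin{enumerate}
\item[(a)] If $\rk M\le m$, and in particular under $H_0$ for all $(\gamma,\Pi_W,\Pi_X)$, then $S\sim\N(0,I_q)$ and $S$ is independent of $\mathcal G$.
\item[(b)] For all parameter values, the $\tilde S_j$ are independent given $\mathcal G$, and
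\[
\PP(|\tilde S_j|>z\mid\mathcal G)\ge2(1-\Phi(z))\quad\text{for all }z>0.
\]
If $\rk M=p$, then with positive probability there is a $j$ for which the inequality is strict for all $z>0$.
\item[(c)] If $\sigma_p(M)\to\infty$, then $\|S\|\overset{p}{\to}\infty$.
\item[(d)] If $\sigma_m(\Pi_W)\to\infty$ and $\Pi_X(\beta-\beta_0)=O(1)$, there are an orthogonal matrix $R$ and a sign $\varsigma$, both functions of the pilot and the parameters, such that
\[
S=\varsigma R'S^*+o_p(1),\qquad T=R'T^*+o_p(1+\|\Pi_X\|).
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:pivot}.
\end{proof}

By part (a), any statistic based on $(S,T)$ has a known null distribution given $\mathcal G$. Every conditional full-vector test thus has an exactly similar subvector version. Inverting it gives a confidence set with coverage exactly $1-\alpha$.

\subsection{Size and Power}

Let $P_T$ be the projection on the columns of $T$, and put $LM=S'P_TS$ and $J=S'S-LM$. For a $\mathcal G$-measurable weight $\omega\in(0,1]$, define
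\[
\phi_\omega=\mathbf 1\left[LM+\omega J>c_{1-\alpha}(\omega)\right],
\]
where $c_{1-\alpha}(\omega)$ is the $1-\alpha$ quantile of $\chi^2_{m_X}+\omega\chi^2_{q-m_X}$ with independent summands. These are the conditional linear combination tests of I.~Andrews (2016), who shows that they include the conditional quasi-likelihood ratio tests. The weight $\omega=1$ gives the $AR$ form. Let $LM^*$ and $J^*$ be the same statistics computed from $(S^*,T^*)$.

\begin{thm}\label{thm:tests}
For all $\alpha\in(0,1)$, all dimensions and all positive definite $\Sigma$:
\begin{enumerate}
\item[(a)] $\phi_\omega$ is similar and strictly unbiased.
\item[(b)] If $\omega$ is bounded away from zero, $\phi_\omega$ is uniformly consistent.
\item[(c)] Under the conditions of Theorem \ref{thm:pivot}(d), $S'S=S^{*\prime}S^*+o_p(1)$. If in addition $\|\Pi_X\|=O(1+\sigma_{m_X}(A'\Pi_X))$, then $(LM,J)=(LM^*,J^*)+o_p(1)$.
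\item[(d)] With $\omega=1/(1+\sigma_{m_X}(T)^2)$, $\phi_\omega$ is efficient.
\item[(e)] There is a test that is admissible among all level $\alpha$ tests, is similar, and has power at least that of $\phi_\omega$ at every alternative.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By the choice of $H$,
\[
LM+\omega J=\sum_{j\le m_X}\tilde S_j^2+\omega\sum_{j>m_X}\tilde S_j^2.
\]
Similarity follows from Theorem \ref{thm:pivot}(a). Under the alternative, condition on $\mathcal G$ and replace the $\tilde S_j$ one at a time by independent standard normals. By Theorem \ref{thm:pivot}(b), no replacement raises the rejection probability, and the final value is $\alpha$. If some $\tilde S_j$ satisfies the strict inequality, replace it last. The rejection probability then falls strictly, because the other terms sum to less than $c_{1-\alpha}(\omega)$ with positive probability.

(b) We have $LM+\omega J\ge\omega S'S$ and $c_{1-\alpha}(\omega)\le c_{1-\alpha}(1)$. Apply Theorem \ref{thm:pivot}(c).

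(c) The first claim follows from Theorem \ref{thm:pivot}(d), as $S^*=O_p(1)$. Next, $T^*-G'\Pi_X$ is normal with bounded mean, and the eigenvalues of its covariance matrix are bounded away from zero and infinity. Considering subsequences on which $\Pi_X$ is bounded or diverges, we get $(1+\|\Pi_X\|)/\sigma_{m_X}(T^*)=O_p(1)$. Hence $P_T=R'P_{T^*}R+o_p(1)$, which gives the second claim.

(d) Under \eqref{eq:strong}, part (c) applies, $T^*=G'\Pi_X+O_p(1)$ and $\omega\overset{p}{\to}0$. The mean of $S^*$ lies in the column space of $G'\Pi_X$, and its squared norm tends to $\delta'\mathcal I\delta$. So $LM+\omega J$ converges in distribution to $\chi^2_{m_X}(\delta'\mathcal I\delta)$, while $c_{1-\alpha}(\omega)$ converges to the $\chi^2_{m_X}$ quantile.

(e) Average over the randomisation, so that tests are functions of $\Xi^+$ with values in $[0,1]$. The level $\alpha$ tests that are everywhere at least as powerful as $\phi_\omega$ form a nonempty, weakly compact set (Lehmann and Romano, 2005, Theorem A.5.1). On this set, maximise average power under a distribution with full support on the alternative. Power functions are continuous, so the maximiser is admissible. It is unbiased, and hence similar, since every null point is a limit of alternatives.
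\end{proof}

Part (c) allows $\beta$ to be weakly identified. Whenever $\gamma$ is strongly identified and $\Pi_X$ is bounded, exact similarity is therefore obtained at no asymptotic cost relative to the corresponding full-vector test. In the homoskedastic model, $S^{*\prime}S^*=\hat\kappa_p+o_p(1)$ under the conditions of Theorem \ref{thm:pivot}(d); see Appendix \ref{app:pivot}. The test with $\omega=1$ is then asymptotically equivalent to the GKM and HW tests.

\section{Feasible Tests}\label{sec:feasible}

\subsection{Homoskedasticity}

Proposition \ref{prop:sign}(a) and (b) do not require the Kronecker factors to be known, and in part (c) the sign statistic standardises itself. In the homoskedastic model we can therefore use the regression residuals as auxiliary noise, and never estimate $\Omega^+$.

Let $m_X=1$, $\tau=n^{-1/4}$ and $L=\lceil\tau^{-1/2}\rceil$, and assume $n\ge2k+pL$. Let $Z_\perp$ be an orthonormal basis of the orthogonal complement of $Z$. The $n-k$ rows of $Z_\perp'(y_0,W,X)$ are i.i.d.\ $\N(0,\Omega^+)$ and independent of $\Xi^+$. Collect $k$ of them in $\nu_0$, and define the independent matrices
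\[
(\hat M,\hat\Pi_X)=\Xi^++\sqrt{\frac{1-\tau}{\tau}}\,\nu_0,\qquad(\tilde\Xi,\tilde\xi_X)=\Xi^+-\sqrt{\frac{\tau}{1-\tau}}\,\nu_0.
\]
Obtain $\hat\Lambda,\hat U,\hat V,\hat A,\hat b$ from $\hat M$ as in Step 1, and put $a=\hat A\hat A'\hat\Pi_X/\|\hat A'\hat\Pi_X\|$. From $pL$ further rows, with their last entry dropped, form $p\times p$ matrices $\nu_1,\dots,\nu_L$. Set
\[
Y=(a,\sqrt\tau\,\hat U)'\tilde\Xi(\hat b,\sqrt\tau\,\hat V),\qquad
\zeta_l=(1-\tau)^{-1/2}\diag(1,\sqrt\tau I_m)\,\nu_l\,(\hat b,\sqrt\tau\,\hat V).
\]
Let $\mathsf S$ be the sign statistic computed from \eqref{eq:split} with $d=\det(\tau\hat\Lambda)$.

\begin{thm}\label{thm:unknown}
Let the errors be i.i.d.\ normal, with $\Omega^+$ positive definite and unknown. The test that rejects when $|\mathsf S|>\Phi^{-1}(1-\alpha/2)$ is exactly similar and unbiased for every such $n$, and it is efficient.
\end{thm}

\begin{proof}
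See Appendix \ref{app:feasible}.
\end{proof}

\subsection{General Heteroskedasticity}

Now let $(y_i,X_i,W_i,Z_i)$ be i.i.d.\ with distribution $F$, and put $f_i=\vc(Z_i(y_{0i},W_i',X_i'))$. For a fixed constant $c_0$, let $\mathcal F$ consist of all $(\beta,\gamma,F)$ such that
\[
\E_F[Z_i(y_i-X_i'\beta-W_i'\gamma)]=0,\qquad\E_F\|f_i\|^4\le c_0,\qquad\Sigma_F:=\Var_F(f_i)\ge c_0^{-1}I.
\]
Neither identification nor a Kronecker structure is assumed. Let $\hat\Sigma$ be the sample covariance matrix of the $f_i$, let $\eta_n=n^{-1/8}$, and define
\[
\vc\Xi_n^+=n^{-1/2}\sum_{i=1}^nf_i+\eta_n\zeta_1,\qquad\Sigma_n=\hat\Sigma+\eta_n\zeta_2.
\]
Here $\zeta_1$ is a standard normal vector, and $\zeta_2$ is symmetric with independent standard normal entries on and above the diagonal. Let $\phi_{\omega,n}$ be $\phi_\omega$ computed from $(\Xi^+_n,\Sigma_n)$. It does not reject if $\Sigma_n$ fails to be positive definite.

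\begin{thm}\label{thm:feasible}
The test $\phi_{\omega,n}$ is uniformly asymptotically similar and unbiased:
\[
\lim_{n\to\infty}\ \sup_{\mathcal F:\,\beta=\beta_0}\big|\E_F\phi_{\omega,n}-\alpha\big|=0,\qquad\liminf_{n\to\infty}\ \inf_{\mathcal F}\E_F\phi_{\omega,n}\ge\alpha.
\]
Parts (b) and (d) of Theorem \ref{thm:tests} hold for $\phi_{\omega,n}$ along sequences in $\mathcal F$, with $(\Pi_W,\Pi_X)=\sqrt n\,\E_F[Z_i(W_i',X_i')]$ and $\Sigma=\Sigma_F$.
\end{thm}

\begin{proof}
See Appendix \ref{app:feasible}.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Weakly identified nuisance coefficients do not force a subvector test to be conservative or biased. Exact similarity, strict unbiasedness, efficiency and admissibility can be had together, for any number of nuisance coefficients and any covariance structure. They cannot be had by refining the critical value of the $AR$ statistic.

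These are existence results. The exponents in Section \ref{sec:pivot} were chosen to keep the proofs short, and under local alternatives the number of signs grows only like $\sigma_m(M)^{1/10}$. With this tuning the tests should not replace the HW test in applications. Theorem \ref{thm:pivot}(a) holds for any positive stopping time $\tau\le1/2$ and any choice of $L\geq2$ and $d>0$ based on the pilot, so the tuning can be changed without affecting size. We have not determined how much power the best similar test has at moderate instrument strength.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{prop:sign}}\label{app:sign}

The following lemma uses a positivity argument of the kind found in Ginibre (1970).

\begin{lem}\label{lem:haar}
Let $dQ$ be the Haar probability measure on the orthogonal group $O(p)$. For a $p\times p$ matrix $\Gamma$, the integral $\mathcal J(\Gamma)=\int\det(Q)e^{\tr(\Gamma Q)}dQ$ is zero if $\det\Gamma=0$, and otherwise has the sign of $\det\Gamma$.
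\end{lem}

\begin{proof}
Write $\Gamma=U\diag(a)V'$ with $U,V$ orthogonal and all $a_i\ge0$. By invariance, $\mathcal J(\Gamma)=\det U\det V\,\mathcal J(\diag(a))$. If some $a_i=0$, changing the sign of row $i$ of $Q$ shows that the integral vanishes.

Suppose all $a_i>0$. The operator $P_\ell=\int\det(Q)Q^{\otimes\ell}dQ$ is symmetric and idempotent by invariance of $dQ$, so it is an orthogonal projection. Expanding the exponential gives
\[
\mathcal J(\diag(a))=\sum_{\ell\ge0}\frac1{\ell!}\sum_{i_1,\dots,i_\ell}a_{i_1}\cdots a_{i_\ell}\,\|P_\ell(e_{i_1}\otimes\dots\otimes e_{i_\ell})\|^2.
\]
Every term is nonnegative. The projection $P_p$ fixes the fully antisymmetric tensor, which is not orthogonal to $e_1\otimes\dots\otimes e_p$. So at least one term is positive.
\end{proof}

\noindent\emph{Parts (a) and (b).} Multiplying all $\Delta_l$ on the left and right by fixed positive definite matrices multiplies all determinants by a positive constant, which can be absorbed in $d$. We may therefore take $C=I$.

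Let $\mathcal R_\ell$ be the event that the first run is completed at index $\ell$. Put $t=\ell/L$, $D=\Delta_1+\dots+\Delta_\ell$ and $\epsilon=\operatorname{sign}\det D$. The likelihood ratio of $(\Delta_1,\dots,\Delta_\ell)$ with respect to $\Theta=0$ is $\exp\{\tr(\Theta'D)-t\tr(\Theta'\Theta)/2\}$. The map $\Delta_l\mapsto\Delta_lQ$, for $Q\in O(p)$, preserves the distribution under $\Theta=0$ and the event $\mathcal R_\ell$. It multiplies $\epsilon$ by $\det Q$. Averaging over $Q$ yields
\[
\E_\Theta[\epsilon\,\mathbf 1_{\mathcal R_\ell}]=e^{-t\tr(\Theta'\Theta)/2}\,\E_0[\epsilon\,\mathbf 1_{\mathcal R_\ell}\,\mathcal J(\Theta'D)].
\]
By Lemma \ref{lem:haar}, $\vartheta_\ell=\E_\Theta[\epsilon\mid\mathcal R_\ell]$ is zero if $\det\Theta=0$, and otherwise has the sign of $\det\Theta$.

Now condition on $N$ and on the lengths $\ell_1,\dots,\ell_N$ of the completed runs. The conditioning event is an intersection of events that involve disjoint sets of the i.i.d.\ matrices $\Delta_l$. So the signs are conditionally independent, with means $\vartheta_{\ell_1},\dots,\vartheta_{\ell_N}$. If $\det\Theta=0$ they are fair, and $\Phi(\mathsf S)$ is conditionally uniform. This proves (a).

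For (b), assume by symmetry that $\det\Theta>0$. Given $N$ and $B$, $\Phi(\mathsf S)$ is uniform on an interval. These intervals are placed symmetrically about $1/2$ and move outwards with $|B|$. Hence $\PP(|\mathsf S|>z\mid N,B)$ is a nondecreasing function of $|B|$, and we must compare $|B|$ with $|B_N^0|$.

Generate the $i$th sign by forcing it to be $+1$ with probability $\vartheta_{\ell_i}$ and tossing a fair coin otherwise. Given that $j$ signs are forced, $B=j+B'$, where $B'$ is a sum of $N-j$ fair signs. Also $B^0_N$ is distributed as $B''+B'$, where $B''$ is an independent sum of $j$ fair signs. For integers $a,x\ge0$ with $a\equiv j$ and $x\equiv N$ modulo 2,
\[
\PP(|a+B'|\le x)-\PP(|a+2+B'|\le x)=\PP(B'=x-a)-\PP(B'=-x-a-2)\ge0,
\]
because the binomial distribution is symmetric and unimodal. The first probability is also even in $a$. Since $|B''|\le j$ and $B''\equiv j$ modulo 2, $|B|$ is stochastically at least as large as $|B_N^0|$. This gives the weak inequality in (b), conditionally on the lengths.

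Finally, $N=2$ has positive probability: it occurs when $\Delta_1$ and $\Delta_2$ have large determinants and the other matrices are small. In that case
\[
\PP(B=0\mid\ell_1,\ell_2,N=2)=(1-\vartheta_{\ell_1}\vartheta_{\ell_2})/2<1/2.
\]
For every $z>0$, the probability of $|\mathsf S|>z$ is strictly larger given $|B|=2$ than given $B=0$. The inequality is therefore strict.

\medskip\noindent\emph{Part (c).} Write $\theta=\Theta_{11}$. By Kolmogorov's inequality, $\|D-t\Theta\|=O_p(1)$ uniformly over all runs. As $t\ge1/L$, we have, again uniformly,
\[
D_{22}=t\Theta_{22}\big(I+O_p(L^{-1})\big),\qquad D_{12}D_{22}^{-1}D_{21}=O_p(L^{-1}).
\]
The formula $\det D=\det D_{22}\,(D_{11}-D_{12}D_{22}^{-1}D_{21})$ then gives
\begin{equation}\label{eq:r}
r=\big(D_{11}+O_p(L^{-1})\big)\big(1+O_p(L^{-1})\big)\quad\text{uniformly over all runs.}
\end{equation}
By passing to subsequences, it is enough to treat two cases.

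\emph{Case 1: $|\theta|\le L^{1/2}$.} Let $x_l$ be the $(1,1)$ entry of $\Delta_l$. The $x_l$ are i.i.d.\ $\N(\theta/L,v/L)$, so $\max_l|x_l|=o_p(\eta)$ for $\eta=L^{-9/20}$. Let $\bar x_i$ be the sum of the $x_l$ over the $i$th completed run, and $\epsilon_i$ the sign of that run. Let $\bar x_{N+1}$ be the sum over the unfinished run, or zero if there is none. Let $w_l$ be the sum over the indices that precede $l$ in its run. By \eqref{eq:r} and the stopping rule, with probability tending to one,
\begin{equation}\label{eq:over}
\max_{i\le N}|\bar x_i-h\epsilon_i|\le\eta,\qquad|\bar x_{N+1}|\le2h,\qquad\max_l|w_l|\le2h.
\end{equation}
We use the identity
\[
\sum_{i=1}^{N+1}\bar x_i^2=\sum_{l=1}^Lx_l^2+2\sum_{l=1}^Lw_lx_l.
\]
The first sum on the right is $v+\theta^2/L+o_p(1)$, and $\theta^2/L\le h|\theta|$. In the second we may replace $w_l$ by $w_l\mathbf 1[|w_l|\le2h]$, which depends only on $\Delta_1,\dots,\Delta_{l-1}$. The result is a martingale with variance at most $4h^2v$, plus a term bounded by $2h|\theta|$. As $\eta/h\to0$, \eqref{eq:over} gives
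\[
Nh^2\big(1+o_p(1)\big)=v+O_p(h|\theta|)+o_p(1).
\]
Since $\eta/h^2=L^{-1/20}$, it follows that $N\eta=o_p(1+|\theta|)$. Summing the $\bar x_i$ and using \eqref{eq:over} again,
\[
hB=Y_{11}+o_p(1+|\theta|).
\]

If $\theta=O(1)$, then $N\overset{p}{\to}\infty$ and $B/\sqrt N=Y_{11}/\sqrt v+o_p(1)$. By the central limit theorem for $B_N^0$, $\Phi(\mathsf S)=\Phi(B/\sqrt N)+o_p(1)$. As $B/\sqrt N=O_p(1)$, the first claim follows.

If $|\theta|\to\infty$, then $(hB)^2=\theta^2(1+o_p(1))$ and $Nh^2=O_p(1+h|\theta|)$, so $B^2/N\overset{p}{\to}\infty$. For $B\neq0$, Chebyshev's inequality gives $2(1-\Phi(|\mathsf S|))\le N/B^2$. Hence $|\mathsf S|\overset{p}{\to}\infty$.

\emph{Case 2: $|\theta|>L^{1/2}$}, say $\theta>0$. There are at most $L^2$ runs. By a union bound there is a constant $c$ such that, with probability tending to one, all of them satisfy
\[
D_{11}\ge t\theta-c\sqrt{t\log L}\ge-\frac{c^2\log L}{4\theta}=o(h).
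\]
By \eqref{eq:r}, no recorded sign is then negative. The first inequality also shows that every run with $\lceil L^{1/2}\rceil$ elements has $D_{11}\ge1-o(1)$, so each run is completed within that many steps. Thus $B^2/N=N\overset{p}{\to}\infty$, and again $|\mathsf S|\overset{p}{\to}\infty$. \qed

\subsection{Proof of Theorem \ref{thm:pivot}}\label{app:pivot}

\emph{Conditional distribution.} Given the pilot, $T$ and $\mathcal Y$ are jointly normal and uncorrelated, and hence independent. The first rows are transformed in Step 4 by a $\mathcal G$-measurable orthogonal map. So, given $\mathcal G$, the $\tilde Y_j$ are independent and normal, with identity covariance and means
\begin{equation}\label{eq:theta}
\Theta^{(j)}=\lambda^{-1}(\tilde g_j,\sqrt\tau\,\hat U)'M(\hat b,\sqrt\tau\,\hat V),\qquad(\tilde g_1,\dots,\tilde g_q)=\hat GH'.
\end{equation}
If $\rk M\le m$, every $\Theta^{(j)}$ is singular. Proposition \ref{prop:sign}(a) shows that $(\tilde S_1,\dots,\tilde S_q)'$, and hence $S$, is $\N(0,I_q)$ given $\mathcal G$. This proves (a). Proposition \ref{prop:sign}(a) and (b) together prove the first sentence of (b). We return to the second sentence below.

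\medskip\noindent\emph{The pilot.} Suppose that $s=\sigma_m(M)\to\infty$, as is the case in (c) and (d). Let $\mathbb W(t)=\Xi^+(t)-t(M,\Pi_X)$ and $w=\sup_{t\le1}\|\mathbb W(t)\|=O_p(1)$. Then $|\sigma_m(\Xi(t))-ts|\le w$.

We have $\tau\sigma_m(\Xi(\tau))\le1$, with equality if $\tau<1/2$. The inequality gives $\tau^2s\le1+w$, so $\tau\overset{p}{\to}0$. The equality then gives $|\tau^2s-1|\le\tau w$ with probability tending to one. By Brownian scaling, $\sup_{t\le2s^{-1/2}}\|\mathbb W(t)\|=O_p(s^{-1/4})$. With $E=\hat M-M$, we conclude that
\begin{equation}\label{eq:pilot}
\tau\sqrt s\overset{p}{\to}1,\qquad\|E\|+\|\hat\Pi_X-\Pi_X\|=O_p(s^{1/4}).
\end{equation}
It follows that
\[
(\tilde\Xi,\tilde\xi_X)-\Xi^+=\frac{\tau}{1-\tau}\big(\Xi^+-(\hat M,\hat\Pi_X)\big)=o_p(1).
\]
Since $\hat A'\hat M\hat V=0$ and $\hat U'\hat M\hat b=0$,
\begin{equation}\label{eq:blocks}
\hat A'M\hat V=-\hat A'E\hat V,\qquad\hat U'M\hat b=-\hat U'E\hat b,\qquad\hat U'M\hat V=\hat\Lambda-\hat U'E\hat V,
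\end{equation}
and $\sigma_m(\hat\Lambda)\ge s-\|E\|$.

\medskip\noindent\emph{The conditions of Proposition \ref{prop:sign}(c).} Given the pilot, the $(1,1)$ entries of the $Y_j^0$ form the vector $\hat G'\tilde\Xi\hat b$, whose covariance is $I_q/(1-\tau)$. All other entries have variance $O(\tau)$. So $\mathcal C$ converges to the projection on the $(1,1)$ coordinates, $\lambda\overset{p}{\to}1$, and the added noise is $o_p(1)$ in those coordinates.

By \eqref{eq:theta}--\eqref{eq:blocks}, the off-diagonal blocks of $\Theta^{(j)}$ are $O_p(\sqrt\tau s^{1/4})=O_p(1)$. Further,
\[
\Theta^{(j)}_{22}-\hat\Theta_{22}=O_p(\tau s^{1/4})=o_p(1),\qquad\|\hat\Theta_{22}^{-1}\|=O_p\big(1/(\tau s)\big)=O_p(L^{-2}).
\]
The conditions of Proposition \ref{prop:sign}(c) thus hold in probability, with $v=1$. That proposition applies to every deterministic sequence, so its conclusions are uniform when the $O(\cdot)$ terms are bounded by given constants. We may therefore apply it conditionally on $\mathcal G$.

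\medskip\noindent\emph{Part (c).} Let $x=\hat b-\hat V(\hat U'M\hat V)^{-1}\hat U'M\hat b$. Then $\|x\|\ge1$ and $\hat U'Mx=0$. By \eqref{eq:blocks}, when $s>2\|E\|$,
\[
\sigma_p(M)\le\|Mx\|=\|\hat A'Mx\|\le\|\hat A'M\hat b\|+\frac{\|E\|^2}{s-2\|E\|}.
\]
The last term is $o_p(1)$, so $\|\hat A'M\hat b\|\overset{p}{\to}\infty$. The numbers $\Theta_{11}^{(j)}$ are the coordinates of $\lambda^{-1}H\hat G'M\hat b$, so the largest of them in absolute value diverges. Proposition \ref{prop:sign}(c), applied to that $j$, gives $\|S\|\overset{p}{\to}\infty$.

\medskip\noindent\emph{Part (d).} Let $M_0=\Pi_W(\gamma,I_m)$. It has rank $m$, and $M-M_0=O(1)$. Its Moore--Penrose inverse $M_0^\dagger$ has norm $O(1/s)$, and
\[
M_0M_0^\dagger=I-AA',\qquad M_0^\dagger M_0=I-bb'.
\]
We have $\|\hat A'\hat M\|=\|\hat M\hat b\|=\sigma_p(\hat M)\le\|\hat M-M_0\|$. So $\hat A'M_0$ and $M_0\hat b$ are $O_p(s^{1/4})$, and
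\[
\hat A'M_0\hat b=(\hat A'M_0)M_0^\dagger(M_0\hat b)=o_p(1),
\]
\[
\hat A'(I-AA')=o_p(1),\qquad(I-bb')\hat b=o_p(1).
\]
Hence $\hat A=AR+o_p(1)$ and $\hat b=\varsigma b+o_p(1)$ for an orthogonal $R$ and a sign $\varsigma$, and $\hat G=GR+o_p(1)$. As $\Xi-M_0=O_p(1)$ and $M_0b=0$,
\begin{equation}\label{eq:oracle}
\hat G'\tilde\Xi\hat b=\hat G'(\Xi-M_0)\hat b+o_p(1)=\varsigma R'S^*+o_p(1).
\end{equation}
The same bounds show that $\Theta_{11}^{(j)}=O_p(1)$. By Proposition \ref{prop:sign}(c), $\tilde S_j$ equals the $(1,1)$ entry of $\tilde Y_j$ up to $o_p(1)$. Undoing the rotation $H$ gives $S=\hat G'\tilde\Xi\hat b+o_p(1)$, and \eqref{eq:oracle} proves the claim for $S$.

For $T$, first note that $\hat G'\tilde\xi_X=R'G'\xi_X+o_p(1+\|\Pi_X\|)$. Next, $\mathcal Y-\hat\mu=O_p(1)$, and the conditional covariances of $\hat G'\tilde\xi_X$ with the coordinates of $\mathcal Y$ other than the $(1,1)$ entries are $O(\sqrt\tau)$. Only the $(1,1)$ entries therefore contribute to the correction in Step 3. By \eqref{eq:oracle}, their contribution is
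\[
(I_{m_X}\otimes R')\Cov\big(\vc(G'\xi_X),S^*\big)S^*+o_p(1).
\]
This proves (d).

In the homoskedastic model, the argument for \eqref{eq:oracle} can also be applied with $\Xi\Omega^{-1/2}$ in the roles of both $\hat M$ and $\tilde\Xi$. It gives $\hat\kappa_p=\|A'\Xi b\|^2/(b'\Omega b)+o_p(1)=S^{*\prime}S^*+o_p(1)$, as stated in the text.

\medskip\noindent\emph{Strictness in part (b).} Fix $M$ of rank $p$, and consider the event that $\hat U'M$ has rank $m$. If the data have mean $(cM,\Pi_X)$ with $c\to\infty$, then \eqref{eq:pilot} and \eqref{eq:blocks} show that its probability tends to one. By Girsanov's theorem, the distributions of the pilot under different means are equivalent. So the event has positive probability under $(M,\Pi_X)$.

The matrix $(\tilde g_1,\dots,\tilde g_q,\hat U)$ is nonsingular and $M$ has rank $p$. On this event, some row $\tilde g_j'M$ therefore lies outside the row space of $\hat U'M$. Then $\det\Theta^{(j)}\ne0$, and Proposition \ref{prop:sign}(b) applies. \qed

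\subsection{Proofs of Theorems \ref{thm:unknown} and \ref{thm:feasible}}\label{app:feasible}

\emph{Theorem \ref{thm:unknown}.} Condition on $(\hat M,\hat\Pi_X)$. The columns of $(a,\hat U)$ are orthonormal. So $Y$ and the $\zeta_l$ are independent and normal with the common covariance
\[
(1-\tau)^{-1}\big[(\hat b,\sqrt\tau\,\hat V)'\Omega(\hat b,\sqrt\tau\,\hat V)\big]\otimes\diag(1,\tau I_m).
\]
The $\zeta_l$ have mean zero, and the mean of $Y$ is singular under $H_0$. Proposition \ref{prop:sign}(a) and (b) give similarity and unbiasedness.

Under \eqref{eq:strong}, $s$ is of exact order $\sqrt n$. Hence $\tau$ is of exact order $s^{-1/2}$, and the pilot error is $O_p(s^{1/4})$. Only these orders from \eqref{eq:pilot} were used in Appendix \ref{app:pivot}. The same argument, with $\lambda=1$, verifies the conditions of Proposition \ref{prop:sign}(c) with $v=b'\Omega b+o_p(1)$. It also gives $a'M_0\hat b=o_p(1)$ and $a=a^*+o_p(1)$, where $a^*=AA'\Pi_X/\|A'\Pi_X\|$. Therefore
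\[
\mathsf S=\varsigma\,\frac{a^{*\prime}\Xi b}{\sqrt{b'\Omega b}}+o_p(1),
\]
and $\mathsf S^2$ converges in distribution to $\chi^2_1(\delta^2\mathcal I)$. \qed

\medskip\noindent\emph{Theorem \ref{thm:feasible}.} We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Take independent centred vectors in $\mathbb R^\ell$ whose third absolute moments sum to $\mu_3$, and let $\epsilon>0$. Their sum can be coupled with a centred normal vector of the same covariance so that the distance exceeds $3\epsilon$ with probability at most $C_0x(1+|\log x|/\ell)$. Here $x=\ell\mu_3\epsilon^{-3}$ and $C_0$ is universal.

In our case $\mu_3=O(n^{-1/2})$, and we take $\epsilon=n^{-1/7}$. This gives a vector $\xi\sim\N(\sqrt n\,\E_Ff_i,\Sigma_F)$ with $n^{-1/2}\sum_if_i-\xi=o_p(\eta_n)$. The moment bound also gives $\hat\Sigma-\Sigma_F=O_p(n^{-1/2})=o_p(\eta_n)$. These and all further bounds are uniform over $\mathcal F$.

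Shifting a standard normal vector by $x$ changes its distribution by at most $\|x\|$ in total variation. Conditioning on the data and $\xi$, we find that the total variation distance between $(\vc\Xi_n^+,\Sigma_n)$ and
\[
(\xi+\eta_n\zeta_1,\ \Sigma'),\qquad\Sigma'=\Sigma_F+\eta_n\zeta_2,
\]
tends to zero. The two components of this pair are independent. The first is normal with covariance $\Sigma_F+\eta_n^2I$. Given $\Sigma'$, its distribution is within $o_p(1)$ in total variation of $\N(\sqrt n\,\E_Ff_i,\Sigma')$, whatever the mean.

By the moment condition, $\sqrt n\,\E_Ff_i$ has the form of the mean in \eqref{eq:model}. Up to a uniformly vanishing error, $\E_F\phi_{\omega,n}$ is thus the average over $\zeta_2$ of the rejection probability of $\phi_\omega$ in model \eqref{eq:model} with known covariance $\Sigma'$. By Theorem \ref{thm:tests}(a), this probability equals $\alpha$ under $H_0$ and is at least $\alpha$ otherwise. For each fixed $\zeta_2$ we have $\Sigma'-\Sigma_F\to0$. Parts (b) and (d) of Theorem \ref{thm:tests} therefore carry over by dominated convergence. \qed

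\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, T.~W. and H.~Rubin (1949): ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations,'' \emph{Annals of Mathematical Statistics}, 20, 46--63.

Andrews, D.~W.~K. (2017): ``Identification-Robust Subvector Inference,'' Cowles Foundation Discussion Paper 2105.

Andrews, I. (2016): ``Conditional Linear Combination Tests for Weakly Identified Models,'' \emph{Econometrica}, 84, 2155--2182.

Andrews, I. (2018): ``Valid Two-Step Identification-Robust Confidence Sets for GMM,'' \emph{Review of Economics and Statistics}, 100, 337--348.

Canay, I.~A., J.~P. Romano and A.~M. Shaikh (2017): ``Randomization Tests under an Approximate Symmetry Assumption,'' \emph{Econometrica}, 85, 1013--1030.

Chaudhuri, S. and E.~Zivot (2011): ``A New Method of Projection-Based Inference in GMM with Weakly Identified Nuisance Parameters,'' \emph{Journal of Econometrics}, 164, 239--251.

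Dufour, J.-M. and J.~Jasiak (2001): ``Finite Sample Limited Information Inference Methods for Structural Equations and Models with Generated Regressors,'' \emph{International Economic Review}, 42, 815--843.

Dufour, J.-M. and M.~Taamouti (2005): ``Projection-Based Statistical Inference in Linear Structural Models with Possibly Weak Instruments,'' \emph{Econometrica}, 73, 1351--1365.

Ginibre, J. (1970): ``General Formulation of Griffiths' Inequalities,'' \emph{Communications in Mathematical Physics}, 16, 310--328.

Guggenberger, P., F.~Kleibergen and S.~Mavroeidis (2019): ``A More Powerful Subvector Anderson Rubin Test in Linear Instrumental Variables Regression,'' \emph{Quantitative Economics}, 10, 487--526.

Guggenberger, P., F.~Kleibergen and S.~Mavroeidis (2024): ``A Powerful Subvector Anderson--Rubin Test in Linear Instrumental Variables Regression with Conditional Heteroskedasticity,'' \emph{Econometric Theory}, 40, 957--1002.

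Guggenberger, P., F.~Kleibergen, S.~Mavroeidis and L.~Chen (2012): ``On the Asymptotic Sizes of Subset Anderson--Rubin and Lagrange Multiplier Tests in Linear Instrumental Variables Regression,'' \emph{Econometrica}, 80, 2649--2666.

Hoekstra, J. and F.~Windmeijer (2026): ``Best Feasible Conditional Critical Values for a More Powerful Subvector Anderson-Rubin Test,'' arXiv:2601.17843.

Kleibergen, F. (2002): ``Pivotal Statistics for Testing Structural Parameters in Instrumental Variables Regression,'' \emph{Econometrica}, 70, 1781--1803.

Kleibergen, F. (2004): ``Testing Subsets of Structural Parameters in the Instrumental Variables Regression Model,'' \emph{Review of Economics and Statistics}, 86, 418--423.

Kleibergen, F. (2005): ``Testing Parameters in GMM without Assuming That They Are Identified,'' \emph{Econometrica}, 73, 1103--1123.

Kleibergen, F. (2021): ``Efficient Size Correct Subset Inference in Homoskedastic Linear Instrumental Variables Regression,'' \emph{Journal of Econometrics}, 221, 78--96.

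Knight, F.~B. (1962): ``On the Random Walk and Brownian Motion,'' \emph{Transactions of the American Mathematical Society}, 103, 218--228.

Lehmann, E.~L. and J.~P. Romano (2005): \emph{Testing Statistical Hypotheses}, 3rd ed., Springer.

Leung, D. and N.~Sturma (2024): ``Singularity-Agnostic Incomplete U-Statistics for Testing Polynomial Constraints in Gaussian Covariance Matrices,'' arXiv:2401.02112.

Linnik, Yu.~V. (1968): \emph{Statistical Problems with Nuisance Parameters}, American Mathematical Society.

McCormack, A. (2025): ``On the Existence of Unbiased Hypothesis Tests: An Algebraic Approach,'' arXiv:2506.08259.

Miles, C.~H. and A.~Chambaz (2021): ``Optimal Tests of the Composite Null Hypothesis Arising in Mediation Analysis,'' arXiv:2107.07575.

Moreira, M.~J. (2003): ``A Conditional Likelihood Ratio Test for Structural Models,'' \emph{Econometrica}, 71, 1027--1048.

Perlman, M.~D. and L.~Wu (1999): ``The Emperor's New Tests,'' \emph{Statistical Science}, 14, 355--369.

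Pollard, D. (2002): \emph{A User's Guide to Measure Theoretic Probability}, Cambridge University Press.

Rasines, D.~G. and G.~A. Young (2023): ``Splitting Strategies for Post-Selection Inference,'' \emph{Biometrika}, 110, 597--614.

Ren, M. (2026): ``Extrapolating LATE with Weak IVs,'' arXiv:2512.23854.

Roy, A., H.~Zhou, N.~Zhao and X.~Zhang (2024): ``Subsampling-Based Tests in Mediation Analysis,'' arXiv:2411.10648.

Tuvaandorj, P. (2026): ``Bootstrap Likelihood Ratio Tests: Quotient Geometry and Conditional Inference,'' arXiv:2611.37598.

Wijsman, R.~A. (1958): ``Incomplete Sufficient Statistics and Similar Tests,'' \emph{Annals of Mathematical Statistics}, 29, 1028--1045.
\par}

\end{document}
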